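# On the size of semi-definite relaxations of quadratic minimization on Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodig, Stošić and Xavier proposed a small semi-definite program, now known to be exact, for minimizing a quadratic form over the $3\times2$ Stiefel matrices. We ask how large a relaxation with cost-independent constraints must be to reach accuracy $\varepsilon$ on $n\times k$ Stiefel matrices. For $k=2$, $n\ge\varepsilon^{-2}$ and costs invariant under rotations of the two columns, we find the exact exponent: the logarithm of the smallest size is $\varepsilon^{-1/4}$, up to factors logarithmic in $n$ and $1/\varepsilon$. The lower bound holds for every such relaxation, and the moment hierarchy attains it up to these factors. For arbitrary quadratic forms and any fixed $k\geq 2$, we prove the same lower bound and an upper bound with exponent $1/2$.

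*MSC:* 90C22, 90C20, 15A39

*Keywords:* Quadratic programming; Semi-definite programming; Convex hull; Stiefel matrix; Extension complexity

## 1. Introduction

Let $\mathsf O(n,k)=\{Q\in\mathbb R^{n\times k}:Q^TQ=I_k\}$. For a symmetric cost matrix $C$, consider

$$\text{minimize } q^TCq\quad\text{subject to } q=\operatorname{vec}(Q),\ Q\in\mathsf O(n,k).\tag{1}$$

This is the minimization of $\operatorname{Tr}(CX)$ over the set $S_{n,k}$ of all feasible matrices $X=qq^T$.

A *relaxation of size $r$* is a set $\Sigma\supset S_{n,k}$ which is an affine image of an affine section of the cone of $r\times r$ positive semi-definite matrices. Auxiliary variables and arbitrary real coefficients are allowed. The relaxation has *accuracy $\varepsilon$* for a class of costs if

$$\inf_{X\in\Sigma}\operatorname{Tr}(CX)\ \ge\ \min_{X\in S_{n,k}}\operatorname{Tr}(CX)-\varepsilon\|C\|$$

for all $C$ in the class, where $\|C\|$ is the operator norm.

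**Problem 1.** Find the smallest size of a relaxation of accuracy $\varepsilon$.

For $k=1$, dropping the rank constraint is exact. For $k=2$ there are three quadratic constraints, and this fails. Dodig, Stošić and Xavier [7] found an additional $4\times4$ matrix inequality for $\mathsf O(3,2)$ and conjectured that it restores exactness. Zhou, Chen and Xia [19] recently proved the conjecture. Strengthened relaxations for general $n$ and $k$ appear in [5].

Scheiderer [17] showed how to rule out exact semi-definite descriptions of a convex hull. Lower bounds on size are known for constraint satisfaction problems [15,13], separable states [9] and perfect matchings [16]. On the positive side, the moment hierarchy [14] converges on the sphere at the rate $d^{-2}$, with a constant that depends on the dimension [8]. None of these results determines the dependence on $\varepsilon$ in Problem 1.

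We solve Problem 1, up to logarithmic factors in the exponent, for $k=2$, $n\ge\varepsilon^{-2}$ and costs that depend only on the oriented plane spanned by the columns. These are the costs on which the inequality of [7] acts. For general costs we obtain bounds whose exponents differ by a factor of two.

Section 2 states the results. Sections 3 and 4 prove the lower and the upper bounds, and Section 5 gives some consequences.

## 2. Approximating the convex hull

A *moment functional of order $d$* is a linear functional $\tilde{\mathbb E}$ on the real polynomials in $q$ of degree at most $2d$ with the following properties. It satisfies $\tilde{\mathbb E}1=1$, it is nonnegative on squares, and it vanishes on multiples of the entries of $Q^TQ-I_k$. The matrices $\tilde{\mathbb E}\,qq^T$ form the *moment relaxation of order $d$*. Its size is at most $(nk+1)^d$.

For $k=2$ we identify $Q=[q_1\ q_2]$ with $z=(q_1+iq_2)/\sqrt2$. Then $\mathsf O(n,2)$ becomes

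$$V=\{z\in\mathbb C^n:\ |z|=1,\ z^Tz=0\}.$$

A vector or a subspace on which $z^Tz$ vanishes is *isotropic*. We call a cost *planar* if it is invariant under $Q\mapsto QR$ for $R\in SO(2)$. Equivalently, $q^TCq=z^*Hz$ for a Hermitian matrix $H$, and then $\|H\|=2\|C\|$. Like the inequality of [7], a planar cost involves only $X_{11}+X_{22}$ and $X_{12}-X_{21}$, where $X_{ij}=q_iq_j^T$.

**Example 2.** Let $J$ be an isotropic subspace, let $e_1,e_2,e_3$ be real orthonormal vectors orthogonal to $J$, and let $0<\delta\le1$. Decompose $z$ orthogonally as

$$z=z_J+z_{\bar J}+y_1e_1+y_2e_2+y_3e_3+z_{\rm rest}.$$

Put $f(y)=|y_2|^2+|y_3|^2-|y_1|^2$, and define $H$ by

$$z^*Hz=\delta^4|z_J|^2+\delta^2f(y)+|z_{\bar J}|^2+|z_{\rm rest}|^2.\tag{2}$$

Then $\|H\|\le1$. If $z^Tz=0$, then $|y_1|^2\le|y_2|^2+|y_3|^2+|z_{\rm rest}|^2+2|z_J||z_{\bar J}|$. Hence (2) is nonnegative on $V$.

For $J=0$ and $\delta=1$, this inequality excludes the matrix in Example 1 of [7]. For small $\delta$, these costs will give our lower bound.

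Let $r_k(n,\varepsilon)$ be the smallest size in Problem 1 for all costs. Let $r_{\rm pl}(n,\varepsilon)$ be the smallest size for $k=2$ and planar costs.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$,*

$$\frac{c\,\varepsilon^{-1/4}}{\log(1/\varepsilon)}\ \le\ \log r_{\rm pl}(n,\varepsilon)\ \le\ c^{-1}\varepsilon^{-1/4}\log n .$$

*Moreover, for all $n\ge2$ and $j\geq1$, the moment relaxation of order $2j$ has accuracy $4/j^4$ for planar costs.*

**Theorem 4.** *Fix $k\ge2$. For all $n\ge k$ and $d\ge2$, the moment relaxation of order $d$ has accuracy $O_k(d^{-2}\log^4d)$ for all costs, uniformly in $n$. For $0<\varepsilon\le\varepsilon_0$ and $n\ge\max(k,\varepsilon^{-2})$,*

$$\frac{c\,\varepsilon^{-1/4}}{\log(1/\varepsilon)}\ \le\ \log r_k(n,\varepsilon)\ \le\ O_k\big(\varepsilon^{-1/2}\log^2(1/\varepsilon)\log n\big).$$

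The lower bound in Theorem 4 follows from Theorem 3 by projecting onto the first two columns. We have not closed the gap in Theorem 4, but we expect its lower bound to have the correct exponent.

**Conjecture 5.** For fixed $k$, the moment relaxation of order $d$ has accuracy $d^{-4+o(1)}$ for all costs, uniformly in $n$.

## 3. Proof of the lower bound

We divide the rows into $t$ cells and average a factorization of the relaxation in each cell. This splits it into positive semi-definite terms. Each significant term is close to a square of degree $O(t)$ in the variables of all but a few cells. We then move the vector $y$ of Example 2 without touching those few cells. As in [17], a Taylor expansion gives the contradiction.

Averaging cell by cell, while tracking the Frobenius norm of a weighted Gram matrix, is an idea of [16]. The splitting in Lemma 8 is different from the one used there. It allows continuous variables, and it creates no cross terms between different sets of exceptional cells.

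We shall choose small absolute constants $\eta$, $\kappa=e^{-10/\eta}$, $\theta$ and $c_0$, in this order. For a large integer $t$, put

$$\Delta=\frac1{t\log t},\qquad\delta=c_0\Delta .$$

In this section, constants in $O(\cdot)$ may depend on $\eta,\kappa,\theta$, but not on $c_0$ or $t$.

**Proposition 6.** *If $t$ is large and $n\ge\delta^{-7}$, every relaxation of $S_{n,2}$ with accuracy $\delta^4$ for planar costs has size greater than $e^t-1$.*

Taking the largest $t$ with $\delta^4\ge\varepsilon$ gives the lower bound in Theorem 3. To prove the proposition, suppose that such a relaxation has size at most $e^t-1$.

### 3.1. Factorization

The first step is standard; compare [10,4].

**Lemma 7.** *For some $r\le e^t$ there are positive semi-definite $r\times r$ matrices $A(z)$ and $B_H$ with*

$$\operatorname{Tr}A(z)\le r,\qquad\operatorname{Tr}B_H\le2,\qquad|\operatorname{Tr}(A(z)B_H)-z^*Hz|\le3\delta^4 .$$

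*Here $z\in V$, the map $A$ is Borel, and $H$ is any Hermitian matrix with $\|H\|\le1$ whose form is nonnegative on $V$.*

*Proof.* After passing to a face of the cone, we may assume that the affine section contains a positive definite matrix. Choose a feasible $A(z)$ above each point of $S_{n,2}$.

The cost of $H$, increased by $\delta^4$, is an affine function that is nonnegative on the feasible set. By conic duality it equals $\operatorname{Tr}(AB_H)+b_H$ there, with $B_H\succcurlyeq0$ and $b_H\ge0$. One more diagonal entry absorbs $b_H$.

Now round $z$ to a finite $\delta^4$-net of $V$. The error is then at most $3\delta^4$, and $A$ takes finitely many values. Restrict to the sum of their ranges, and let $\bar A$ maximize the determinant on their convex hull. After a congruence, and the inverse congruence on $B_H$, we have $\bar A=I$. Maximality gives $\operatorname{Tr}(A(z)-I)\le0$. Finally, $\operatorname{Tr}B_H=\operatorname{Tr}(\bar AB_H)\le1+3\delta^4$. □

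### 3.2. Averaging in one cell

Put

$$M=t^2,\qquad K=\lceil\delta^{-4}\rceil,\qquad n_1=2M+4,\qquad n_0=4n_1K.$$

For large $t$ we have $tn_0\le n$. Choose orthonormal vectors $v_0,v_1,j_1,\dots,j_M$ spanning an isotropic subspace of $\mathbb C^{n_1}$. Let $v_2=\bar v_1$ and $v_3=-\bar v_0$.

Regard $x\in[-1,1]^4$ as a pair $(a,b)\in\mathbb C^2$. The vector

$$\zeta(x)=v_0+av_1+bv_2+abv_3$$

is isotropic, and $|\zeta(x)|^2\le9$. For $\theta\le1/4$ and $\sigma\in\{\pm1\}^M$, define the isotropic unit vector

$$z(x,\sigma)=\theta\zeta(x)+\frac{\rho(x)}{\sqrt M}\sum_l\sigma_lj_l,\qquad\rho(x)=\sqrt{1-\theta^2|\zeta(x)|^2}.$$

It is $O(1)$-Lipschitz in $x$. Let $Q(x,\sigma)\in\mathsf O(n_1,2)$ be the corresponding matrix.

Let $\tilde x$ be obtained from $x$ by replacing each real coordinate $\cos\psi$ by $\cos(\psi+\psi')$. The angles $\psi'$ are independent, with the Fejér kernel of degree $K$ as density. Then $\mathbb E|\tilde x-x|^2=O(1/K)=O(\delta^4)$.

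For $\alpha\in\{0,\dots,K\}^4$, let $T_\alpha(x)$ be the product of the Chebyshev polynomials $T_{\alpha_l}(x_l)$, and let $|\alpha|=\sum_l\alpha_l$. Define weights and a column vector by

$$w_\alpha=e^{\min(|\alpha|,10t)},\qquad\varphi(x)=\big(T_\alpha(x)/w_\alpha\big)_\alpha .$$

For large $t$ we have $\sum_\alpha w_\alpha^{-1}\le8$. For a random matrix $Y$ we write $[Y]=(\mathbb E\|Y\|_F^2)^{1/2}$.

**Lemma 8.** *Given $0<\kappa<1$, the following holds for a sufficiently small $\theta$ and all large $t$. Let $F$ be a bounded Borel function on $\mathbb R^{n_0\times2}$ with positive semi-definite values of any size. Let $[F]$ refer to a standard Gaussian argument. For a standard Gaussian matrix $\Gamma\in\mathbb R^{n_0\times n_1}$ and uniform $\sigma$, put*

$$Z(x)=\mathbb E_{\sigma,\tilde x}\,F\big(\Gamma Q(\tilde x,\sigma)\big).$$

*Then there are positive semi-definite matrices $F'$ and $F''(x)$, bounded and Borel in $(\Gamma,x)$, such that for every $x$*

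$$Z(x)=(\varphi(x)\otimes I)^TF'(\varphi(x)\otimes I)+F''(x),\qquad[F']\le2[F],\qquad[F''(x)]\le\kappa[F].$$

*Proof.* We have $Z(x)=\sum_\alpha Z_\alpha T_\alpha(x)$. Up to a factor in $[0,16]$, the coefficient $Z_\alpha$ is the mean of $T_\alpha(x)\,\mathbb E_\sigma F(\Gamma Q(x,\sigma))$ under the product Chebyshev measure. For $\alpha=0$ the factor is $1$, so $Z_0\succcurlyeq0$ and $[Z_0]\le[F]$.

For $\alpha\ne0$, let $h=\lceil|\alpha|/2\rceil$ and split the Hermite expansion as $F=F_{<h}+F_{\ge h}$. Averaging over $\sigma$ removes the odd powers of $\rho$. Hence $\mathbb E_\sigma F_{<h}(\Gamma Q(x,\sigma))$ is a polynomial in $x$ of degree at most $2h-2<|\alpha|$, and it does not contribute to $Z_\alpha$.

For two sign vectors we have $Q(x,\sigma)^TQ(x,\sigma')=\gamma I_2$, where

$$\gamma=\theta^2|\zeta(x)|^2+\rho(x)^2\sigma^T\sigma'/M\in[-1,1].$$

So $\Gamma Q(x,\sigma)$ and $\Gamma Q(x,\sigma')$ are standard Gaussian matrices with correlation $\gamma$. Mehler's formula and Hoeffding's inequality give

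$$\big[\mathbb E_\sigma F_{\ge h}(\Gamma Q(x,\sigma))\big]^2\le\mathbb E|\gamma|^h\,[F]^2\le\big((10\theta^2)^h+2e^{-M\theta^4/2}\big)[F]^2 .$$

There are polynomially many $\alpha$, while $w_\alpha\le e^{10t}$ and $M=t^2$. Thus, for small $\theta$ and large $t$,

$$\sum_{\alpha\ne0}w_\alpha^2[Z_\alpha]\le\tfrac\kappa2[F].\tag{3}$$

Let $N=\sum_\alpha|Z_\alpha|$, where $|Z_\alpha|=(Z_\alpha^2)^{1/2}$, and take inverses on the range of $N$. Define

$$F'=\big(w_\alpha w_\beta\,Z_\alpha N^{-1}Z_\beta\big)_{\alpha,\beta},\qquad F''(x)=Z(x)-Z(x)N^{-1}Z(x).$$

The required identity holds, and $F'\succcurlyeq0$. We have $0\preccurlyeq Z(x)\preccurlyeq N$ and $F''=(N-Z)-(N-Z)N^{-1}(N-Z)$. Therefore

$$0\preccurlyeq F''(x)\preccurlyeq N-Z(x)\preccurlyeq2\sum_{\alpha\ne0}|Z_\alpha| .$$

Put $X_\alpha=N^{-1/2}Z_\alpha$. From $N\succcurlyeq|Z_\alpha|$ we get $X_\alpha^TX_\alpha\preccurlyeq|Z_\alpha|$. Consequently,

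$$\|F'\|_F=\Big\|\sum_\alpha w_\alpha^2X_\alpha X_\alpha^T\Big\|_F\le\sum_\alpha w_\alpha^2\|Z_\alpha\|_F .$$

Both estimates now follow from (3). □

### 3.3. Averaging in all cells

Given $G_1,\dots,G_t\in\mathbb R^{n_0\times2}$, stack them and add zero rows to obtain an $n\times2$ matrix. Let $F(G_1,\dots,G_t)$ be the value of $A$ at its polar factor, or zero if its rank is less than two.

Let $\Gamma_1,\dots,\Gamma_t$ be independent copies of $\Gamma$. For $x=(x_1,\dots,x_t)\in[-1,1]^{4t}$, average independently in the cells:

$$\mathcal A(x)=\mathbb E_{\sigma,\tilde x}\,F\big(\Gamma_1Q(\tilde x_1,\sigma_1),\dots,\Gamma_tQ(\tilde x_t,\sigma_t)\big).$$

Apply Lemma 8 to $G_1$, with the other arguments fixed. Apply it next to $G_2$ in both $F'$ and $F''$, and continue through all cells. Index each resulting term by the set $D$ of cells in which $F''$ was taken. We obtain

$$\mathcal A(x)=\sum_{D\subset\{1,\dots,t\}}\varphi_D(x)^TF_D(x)\varphi_D(x),\qquad\varphi_D(x)=\bigotimes_{i\notin D}\varphi(x_i)\otimes I_r .\tag{4}$$

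The matrix $F_D(x)\succcurlyeq0$ depends only on the $\Gamma_i$ and on the $x_i$ with $i\in D$. By Fubini's theorem, for every fixed $x$,

$$[F_D(x)]\le2^t\kappa^{|D|}r .\tag{5}$$

Let $\varphi^\flat_D$ be obtained from $\varphi_D$ by replacing its entries of total degree greater than $10t$ by zero. For those entries, the product of the weights is at least $e^{10t}$. So, on the cube,

$$\|\varphi_D(x)\|^2\le8^t,\qquad\|\varphi_D(x)-\varphi_D^\flat(x)\|^2\le8^te^{-10t}.\tag{6}$$

### 3.4. Choice of the cost

We use Kashin's theorem [11,12] in the following form. There is $c_1>0$ such that, for large $t$, a uniformly random subspace of $\mathbb R^t$ of dimension at most $2t/3$ has, with probability greater than $1/2$, the property that $\|v\|_1\ge c_1\sqrt t\,|v|$ for all its vectors $v$.

Hence there is an orthogonal decomposition $\mathbb R^t=E\oplus U\oplus E'$, with $\dim U=3$, such that both $E^\perp$ and $E'^\perp$ have this property. Let $u_1,u_2,u_3$ be an orthonormal basis of $U$. Put $\eta=c_1^2/4$, and call $D$ *small* if $|D|\le\eta t$.

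Identify $\mathbb R^{4t}$ with the pairs $(a,b)\in\mathbb C^t\times\mathbb C^t$. Let $\mathcal J=E_{\mathbb C}\times E'_{\mathbb C}$, and write $u(y)=\sqrt t\sum_jy_ju_j$ for $y\in\mathbb C^3$. The next statement is an analogue of the cleaning lemma for quantum codes [3].

**Lemma 9.** *For each small $D$ there is a linear map $L_D:\mathbb C^3\to\mathbb R^{4t}$ such that $L_Dy$ vanishes on the cells in $D$, and*

$$L_Dy\in(u(y),u(y))+\mathcal J,\qquad\|L_Dy\|_\infty\le c_2|y| .$$

*Here $c_2$ is an absolute constant.*

*Proof.* For $v\in E^\perp$ we have $\sum_{i\notin D}|v_i|\ge\frac12c_1\sqrt t\,|v|$. By the Hahn–Banach theorem, the functional $v\mapsto\sqrt t\,u_j^Tv$ on $E^\perp$ is represented by a vector that vanishes on $D$ and has entries bounded by $2/c_1$. This vector lies in $\sqrt t\,u_j+E$. Do the same for $E'$, and extend complex-linearly in $y$. □

Write $L=L_\emptyset$. Let $\omega$ be uniform on the symmetric convex body $\mathcal K=\mathcal J\cap[-\frac12,\frac12]^{4t}$. Put

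$$y^\circ=(0,1,i)/\sqrt2,\qquad\tau_0=\sqrt{\delta\Delta}.$$

We now fix the $\Gamma_i$ so that two conditions hold. The first is

$$\sum_D\kappa^{-|D|}\,\mathbb E_\omega\big(\|F_D(\omega)\|_F+\|F_D(\omega+\tau_0Ly^\circ)\|_F\big)\le4^{t+1}r .\tag{7}$$

By (5) and Markov's inequality, it has probability at least $1/2$.

The second is that each $\Gamma_i/\sqrt{n_0}$ is within $\delta^2$ of an isometry, in operator norm. The singular values of $\Gamma_i$ lie within $2\sqrt{n_1}$ of $\sqrt{n_0}$ with probability at least $1-2e^{-n_1/2}$ [6]. So both conditions can be met. These isometries embed $\mathbb R^t\otimes\mathbb R^{n_1}$ in $\mathbb R^n$, and we identify it with its image.

Let $H$ be the matrix of Example 2 for

$$J=(\mathbb C\mathbf 1\otimes v_0)\oplus(E_{\mathbb C}\otimes v_1)\oplus(E'_{\mathbb C}\otimes v_2)\oplus(\mathbf 1^\perp\otimes v_3)\oplus(\mathbb C^t\otimes\operatorname{span}\{j_l\}),$$

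$$e_j=u_j\otimes(v_1+v_2)/\sqrt2 ,$$

where $\mathbf 1$ is the all-ones vector. The subspace $J$ is isotropic, and the $e_j$ are real, orthonormal and orthogonal to it. Put

$$g_D(x)=\big\|F_D(x)^{1/2}\varphi_D(x)B_H^{1/2}\big\|_F^2 .$$

We claim that, for isotropic $y$ and every point $x$ of the cube in $Ly+\mathcal J$,

$$\sum_Dg_D(x)=2\theta^2\delta^2f(y)+O(\delta^4).\tag{8}$$

Indeed, $x=(a,b)$ satisfies $\sum_ia_ib_i=t\,y^Ty=0$. Therefore the unit vector $z=t^{-1/2}(z(x_i,\sigma_i))_i$ belongs to $J+\sqrt2\,\theta\sum_jy_je_j$. It follows that

$$z^*Hz=2\theta^2\delta^2f(y)+O(\delta^4),\qquad|Hz|\le\delta^2.$$

The polar factor $\hat z$ used in the definition of $\mathcal A(x)$ satisfies $\mathbb E|\hat z-z|^2=O(\delta^4)$. Replacing $z$ by $\hat z$ thus changes the expected cost by $O(\delta^4)$. Now (8) follows from (4) and Lemma 7.

### 3.5. The contradiction

Define

$$R(y)=\Big(F_D(\omega)^{1/2}\,\varphi_D^\flat(\omega+L_Dy)\,B_H^{1/2}\Big)_{D\text{ small}},$$

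with the Hilbert norm given by $\sum_D\mathbb E_\omega\|\cdot\|_F^2$. This is a polynomial of degree at most $10t$ in the real coordinates of $y$.

Let $y$ be isotropic, with $s=4c_2|y|\le1/2$. All points used below then lie in the cube. Since $L_Dy$ vanishes on $D$, we have $F_D(\omega)=F_D(\omega+L_Dy)$. Hence (6), (7) and $r\le e^t$ give

$$\|R(y)\|=G(y)^{1/2}+O(e^{-t}),\qquad G(y)=\sum_{D\text{ small}}\mathbb E_\omega\,g_D(\omega+L_Dy).$$

Since $(L_D-L)y\in s\mathcal K$,

$$Ly+(1-s)\mathcal K\ \subset\ L_Dy+\mathcal K\ \subset\ Ly+(1+s)\mathcal K .\tag{9}$$

All $g_D$ are nonnegative and $\dim\mathcal K\le4t$. The second inclusion and (8) therefore give

$$\|R(y)\|=O\big(\delta^2+\delta\sqrt{f(y)}\,\big)\,e^{O(t|y|)}.\tag{10}$$

At $y=\tau_0y^\circ$ we use the first inclusion. There $f(y)=\tau_0^2$ and $(1-s)^{4t}\ge1/2$. By (6) and (7), the sets that are not small contribute $O(e^{-t})$ to the mean of (8) over $Ly+\mathcal K$. Hence

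$$\|R(\tau_0y^\circ)\|\ge\theta\delta\tau_0-O(\delta^2).\tag{11}$$

**Lemma 10.** *Let $P$ be a polynomial of degree at most $10t$ with values in a Hilbert space. Suppose that $\|P(\tau)\|\le(1+|\tau|/\Delta)e^{O(t|\tau|)}$ for real $|\tau|\le1/(8c_2)$. Then $\|P'(\tau)\|=O(\Delta^{-1})$ and $\|P''(\tau)\|=O(\Delta^{-2})$ for $|\tau|\le\Delta$.*

*Proof.* Chebyshev's bound on growth outside an interval gives, for all real $\tau$,

$$\log\|P(\tau)\|\le\log(1+|\tau|/\Delta)+O(t)\log(1+|\tau|).$$

The function $\log\|P\|$ is subharmonic with logarithmic growth. In each half-plane it is therefore bounded by the Poisson integral of the right-hand side. At complex points of modulus at most $2\Delta$, this integral is $O(1)+O(t\Delta\log(1/\Delta))=O(1)$. Cauchy's estimates finish the proof. □

The complex multiples of $(1,\pm i,0)$ and $(1,0,\pm i)$ are isotropic zeros of $f$, and they span $\mathbb C^3$ over $\mathbb R$. Apply (10) and Lemma 10 along a real basis chosen among them. This gives

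$$\|R(0)\|=O(\delta^2),\qquad\|dR(0)\|=O(\delta^2/\Delta).$$

Along $y^\circ$, the factor $\delta^2+\delta|\tau|$ in (10) is at most $\delta\Delta(1+|\tau|/\Delta)$. So the second derivative of $R(\tau y^\circ)$ is $O(\delta/\Delta)$ for $|\tau|\le\Delta$. By Taylor's formula,

$$\|R(\tau_0y^\circ)\|=O\big(\delta^2+\delta^2\tau_0/\Delta+\delta\tau_0^2/\Delta\big)=O(\delta^2).$$

Together with (11), this yields $\tau_0=O(\delta)$. But $\tau_0=\delta/\sqrt{c_0}$, which is a contradiction for small $c_0$. Proposition 6 is proved. □

## 4. Proof of the two upper bounds

### 4.1. Case of planar costs

Let $H$ be Hermitian with $z^*Hz>0$ on $V$, and let $h=\|H\|$. We show that every moment functional of order $2j$ satisfies

$$\tilde{\mathbb E}\,z^*Hz\ge-h/j^4 .\tag{12}$$

Subtracting from a planar cost its minimum times $|z|^2$ gives a matrix of norm at most $4\|C\|$. So (12), after a limit, proves the upper bound in Theorem 3.

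We may assume that $H$ is not positive semi-definite. We first put it in a normal form, using Takagi's factorization much as in [18]. The function $z^*Hz/|z^Tz|$ attains a negative minimum $-\mu$ at some $z_0$ with $z_0^Tz_0=1$. Stationarity gives $Hz_0=-\mu\bar z_0$.

Let $v\ne0$ and $z_0^Tv=0$. Evaluating $H$ at the isotropic vector $v+\sqrt{-v^Tv}\,z_0$ shows that $v^*Hv>\mu|v^Tv|$. By Takagi's factorization on this hyperplane, there is a matrix $g$ with $g^Tg=I$ such that

$$H=g^*\operatorname{diag}(-\mu,h_2,\dots,h_n)\,g,\qquad h_i>\mu .$$

Thus $H\succcurlyeq W:=\mu\,g^*\operatorname{diag}(-1,1,\dots,1)\,g$, and $W\bar W=\mu^2I$.

Complex conjugation exchanges the eigenspaces of $W$ for $\lambda$ and $\mu^2/\lambda$. The only negative eigenvalue is therefore $-\mu$, and it has a real unit eigenvector $e$. The other eigenvalues lie in $[\mu^2/h,h]$. In particular, $\mu\le h$.

Write $z=\alpha e+z'$ with $z'\perp e$. Put

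$$s=|\alpha|^2,\qquad w=(W|_{e^\perp})^{1/2}z',\qquad p=z^*Wz=|w|^2-\mu s.$$

Modulo the constraints, $|z'|^2=1-s$ and $w^Tw=\mu z'^Tz'=-\mu\alpha^2$. Hence, modulo the constraints,

$$sp=2\,|\operatorname{Re}(\bar\alpha w)|^2,$$

$$p+hs^2=\Big(|w|^2-\frac{\mu^2}h|z'|^2\Big)+\frac{(\mu-hs)^2}h+\Big(\mu-\frac{\mu^2}h\Big)s .$$

Both right-hand sides are sums of squares of degree at most four.

Let $\chi(s)=(1-T_j(1-2s))/(2j^2s)$. This polynomial has degree $j-1$ and $\chi(0)=1$. On $[0,1]$ it satisfies $0\le\chi\le1$ and $s\chi\le j^{-2}$. We have

$$p+\frac h{j^4}=sp\cdot\frac{1-\chi^2}s+(p+hs^2)\chi^2+h\,(j^{-4}-s^2\chi^2).$$

By the Markov–Lukács theorem, a polynomial nonnegative on $[0,1]$ has the form $a^2+s(1-s)b^2$ or $sa^2+(1-s)b^2$, with no term exceeding its degree. So, modulo the constraints, the right-hand side is a sum of squares of degree at most $4j$. This proves (12). □

### 4.2. Case of general costs

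Constants may now depend on $k$. Let $\|C\|\le1$ and $m=1+k(k+1)/2$. Let $\Phi(q)\in\mathbb R^m$ list $q^TCq$ and the products $q_i^Tq_j$, $i\le j$. For $\lambda\in\mathbb R^m$, write $\lambda^T\Phi(q)=q^TA_\lambda q$ with $A_\lambda$ symmetric.

Call $\lambda$ *admissible* if $A_\lambda$ has at most $m^3$ negative eigenvalues. A moment functional has a mean $\bar q$ and a covariance $Y\succcurlyeq0$, with $\operatorname{Tr}Y\le k$. Call it *$\beta$-good* if $\operatorname{Tr}(A_\lambda Y)\ge-\beta|\lambda|$ for all admissible $\lambda$.

**Lemma 11.** *If $\tilde{\mathbb E}$ is $\beta$-good, there is $x\in\mathbb R^{nk}$ with $|\Phi(x)-\tilde{\mathbb E}\Phi|\le\beta$.*

*Proof.* Let $b=\tilde{\mathbb E}\Phi-\Phi(\bar q)$, so that $\lambda^Tb=\operatorname{Tr}(A_\lambda Y)$. Let $E$ be any subspace of codimension at most $m^3$. The convex cone generated by $\Phi(E)$ is closed, since $|q|^2$ is a linear function of $\Phi(q)$. Every element of its dual cone is admissible. So $b$ is within $\beta$ of this cone.

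By Carathéodory's theorem, we can thus choose successively $m$ groups of $m$ vectors with two properties. In each group, the sum of the values of $\Phi$ is within $\beta$ of $b$. Each group is orthogonal, for all the forms $A_\lambda$, to $\bar q$ and to the earlier groups. The second property imposes at most $m^3$ linear conditions.

We now follow Bárány's proof of the colourful Carathéodory theorem [1]. Choose one vector $v_i$ from each group, and numbers $a_i\ge0$, so that $p=\sum_ia_i\Phi(v_i)$ is as close to $b$ as possible. Suppose that $\lambda=p-b$ has $|\lambda|>\beta$.

The $\Phi(v_i)$ with $a_i>0$ lie in $\lambda^\perp$, so $p$ can be represented without one of the groups. Also, $\lambda^Tb=-|\lambda|^2<-\beta|\lambda|$. That group therefore contains a vector $v$ with $\lambda^T\Phi(v)<0$. Adding a small multiple of $\Phi(v)$ brings $p$ closer to $b$, a contradiction.

Hence $x=\bar q+\sum_i\sqrt{a_i}\,v_i$, which has $\Phi(x)=\Phi(\bar q)+p$, is as required. □

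For small $\beta$, the polar factor of $x$ is within $O(\beta)$ of $x$. A $\beta$-good functional therefore underestimates the minimum in (1) by at most $O(\beta)$. It remains to split an arbitrary functional into good ones.

For each integer $\ell\geq 2$ there are points $s_j$ and polynomials $p_j$ of degree at most $2\ell$ such that, on $[-1,1]$,

$$p_j\ge0,\qquad\sum_jp_j=1,\qquad\sum_jp_j(s)(s-s_j)^2=O(\ell^{-2}).$$

To obtain them, take $4\ell$ equally spaced angles $\psi_j$ and the Jackson kernel $\Lambda(\psi)=(\sin(\ell\psi/2)/\sin(\psi/2))^4$. Put $s_j=\cos\psi_j$, and let $p_j(\cos\psi)$ be proportional to $\Lambda(\psi-\psi_j)+\Lambda(\psi+\psi_j)$.

For a unit vector $v$, substitute $s=v^Tq/\sqrt k$. Each $p_j$ is then a sum of squares modulo the constraints. To *condition on $v$* means to pass, with probability $\tilde{\mathbb E}p_j$, to the functional $\tilde{\mathbb E}(p_j\,\cdot)/\tilde{\mathbb E}p_j$. This is the usual reweighting of moment functionals, and it lowers the order by $\ell$. Terms of weight zero have vanishing first and second moments, since $|q|^2=k$.

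Conditioning preserves first and second moments on average. The new covariance $Y'$ satisfies

$$\mathbb EY'\preccurlyeq Y,\qquad\mathbb E\,v^TY'v=O(\ell^{-2}).$$

Let $\ell$ be large and let $\beta$ be a large constant times $\ell^{-2}$. If the functional is not $\beta$-good, choose an admissible unit vector $\lambda_0$ violating the condition. Write $A=A_{\lambda_0}=A_+-A_-$ for the decomposition into positive and negative parts. Condition on each of the at most $m^3$ negative eigenvectors of $A$, and call this a *round*. Afterwards, $\mathbb E\operatorname{Tr}(A_-Y')\le\beta/8$.

We measure progress by the norm

$$\nu_Y(\lambda)=\beta|\lambda|+\max\{\operatorname{Tr}(A_\lambda X):-Y\preccurlyeq X\preccurlyeq Y\}.$$

The maximum equals the trace norm of $Y^{1/2}A_\lambda Y^{1/2}$. It is concave and increasing in $Y$, so $\bar\nu:=\mathbb E\nu_{Y'}\le\nu_Y$.

Let $a$ be this maximum for $\lambda_0$. Since $\operatorname{Tr}(AY)<-\beta$, the positive eigenvalues of $Y^{1/2}AY^{1/2}$ sum to less than $(a-\beta)/2$. Their sum also bounds $\mathbb E\operatorname{Tr}(AY')$. Hence

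$$\bar\nu(\lambda_0)\le\beta+\mathbb E\operatorname{Tr}\big((A+2A_-)Y'\big)\le\frac a2+\frac{3\beta}4\le\frac34\nu_Y(\lambda_0).$$

Let $\mathcal B_Y$ be the unit ball of $\nu_Y$. The unit ball of $\bar\nu$ contains $\mathcal B_Y$ and a point $\lambda_1$ with $\nu_Y(\lambda_1)=4/3$. It therefore also contains $\frac78\lambda_1+\frac18\mathcal B_Y$, which is disjoint from $\mathcal B_Y$.

The volume of the unit ball of a norm $\nu$ is $\frac1{m!}\int e^{-\nu}$. By Hölder's inequality, its logarithm is convex in $\nu$. Thus

$$\mathbb E\log\operatorname{vol}\mathcal B_{Y'}\ge\log\operatorname{vol}\mathcal B_Y+\log(1+8^{-m}).$$

Since $\beta|\lambda|\le\nu_Y(\lambda)=O(|\lambda|)$, these logarithms lie in an interval of length $O(\log\ell)$. So, from any starting functional, $O(\log\ell)$ rounds reach a good one with probability at least $1/2$. After $O(\log^2\ell)$ rounds, the probability of failure is at most $\ell^{-2}$.

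Every functional has cost at least $-k$. Therefore order $O(\ell\log^2\ell)$ gives accuracy $O(\ell^{-2})$. This proves Theorem 4. □

## 5. Applications

For fixed $k$, problem (1) can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ [2]. Relaxations with cost-independent constraints cannot match this, even for two columns. For large $n$, Theorem 3 gives two consequences:

- Accuracy $n^{-1/2}$ requires size $\exp(\Omega(n^{1/8}/\log n))$.
- A relaxation of size polynomial in $n$ has worst-case error $\Omega((\log n\log\log n)^{-4})$.

Adding $\|C\|I$ makes a cost positive semi-definite and shifts its values by a constant. The same bounds therefore hold for the least-squares costs $|\mathcal M\operatorname{vec}(Q)|^2$, with $\mathcal M$ an arbitrary matrix, that arise in weighted Procrustes-type problems.
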